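\documentclass[10pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf \Large A Direct Proof of the Approximation Theorems \\ for the Set of Trajectories and Integral Funnel \\ \vspace{2mm} of Nonlinear Control Systems with Limited Control Resources}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}

\textbf{Abstract.} A control system described by an ordinary differential equation is considered, with control functions from a closed ball of the space $L_p$, $1<p<\infty$. The right-hand side is continuous and satisfies Lipschitz type and growth conditions, but need not be affine in the control. N.~Huseyin, A.~Huseyin and Kh.G.~Guseinov proved that the set of trajectories is approximated by the trajectories, and by the Euler broken lines, generated by a specified finite set of piecewise-constant controls. A short proof of this theorem is given under the same assumptions. An admissible control is rounded in value and then sampled at one suitably chosen point of each time step. Neither smoothing of the controls nor precompactness of the set of trajectories is used. The proof also gives an error estimate in terms of the discretization parameters and a modulus of continuity of the right-hand side. The approximation of the integral funnel follows.

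\section{Introduction}

The possible motions of a control system form its set of trajectories. Their values at a fixed time form the attainable set, and their graphs fill the integral funnel. A finite approximation of the set of trajectories in the uniform norm therefore leads to finite approximations of the other two sets.

The way to construct such an approximation depends on the constraint imposed on the controls. Geometric constraints can be treated by means of differential inclusions. For bounded Lipschitz inclusions with nonconvex values, convergence of Euler's scheme was proved with order $1/2$ by Grammel \cite{gra} and with order $1$ by Sandberg \cite{san}. Under an integral constraint the controls are not uniformly bounded, and the approximating control must not spend more than the available resource. For systems of this kind which are affine in the control, approximations with error estimates are known (see, e.g., \cite{hhg26}). For systems which are nonlinear in the control, the attainable sets were approximated by Guseinov \cite{gus}, and the set of trajectories and the integral funnel by Huseyin, Huseyin and Guseinov \cite{hhg}.

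The difficulty in the nonlinear case is that a control cannot be replaced by its mean values over the time steps. For the equation $\dot x=|u|$, a control equal to $1$ and $-1$ on the two halves of each step moves the state with unit speed, while its mean values leave the state at rest. The proof in \cite{hhg} avoids this by passing through five intermediate classes of controls and averaging only controls with a common Lipschitz constant. Four of the transitions are quoted from earlier work. The Lipschitz constant comes from the precompactness of the set of trajectories, so the time step is not estimated.

In this paper averaging is replaced by sampling, which applies to measurable controls directly. In each time step one instant is chosen so that the new error makes no acute angle with the error accumulated so far. The total error of $N$ steps of length $\Delta$ is then of order $\sqrt N\Delta$ instead of $N\Delta$. The rule is applied to the velocity and to the rate of consumption of the resource together. One application of Gronwall's inequality then treats both the trajectory and the Euler broken line of the sampled control.

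The selection rule is classical: it is the device behind Blackwell's approachability theorem \cite{bla} and the extremal shift of Krasovskii and Subbotin \cite{ks}. Treating the spent resource as an additional coordinate is also standard. The finite set of controls, and the separate rounding of norm and direction, are those of \cite{gus,hhg}. The contribution here is to combine these devices into a direct proof with an error estimate. No result of the cited papers is used. The proof relies on the inequalities of H\"older and Gronwall and, for the existence of trajectories, on Carath\'eodory's theorem.

Section 2 contains the assumptions and three auxiliary propositions. In Section 3 the main theorem of \cite{hhg} is proved together with the error estimate (Theorem \ref{t1}). In Section 4 the approximations by Euler broken lines (Theorem \ref{t2}) and of the integral funnel (Theorem \ref{t3}) are deduced.

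\section{The System and Auxiliary Propositions}

The object of study is the system
\begin{equation}\label{sys}
\dot x(t)=f(t,x(t),u(t)),\qquad x(t_0)=x_0,\qquad t\in[t_0,\theta],
\end{equation}
with state $x(t)\in\mathbb R^n$ and control $u(t)\in\mathbb R^m$. For fixed $p\in(1,\infty)$ and $r>0$, the admissible controls are the elements of
\[
U_{p,r}=\{u(\cdot)\in L_p([t_0,\theta];\mathbb R^m):\ \|u(\cdot)\|_p\le r\}.
\]
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_C$ for the uniform norm on $[t_0,\theta]$, and $h_n$, $h_C$ for the Hausdorff distances in $\mathbb R^n$ and $C([t_0,\theta];\mathbb R^n)$. The assumptions of \cite{hhg} are in force throughout:

\vspace{2mm}

\textbf{2.A.} $f:[t_0,\theta]\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous.

\vspace{2mm}

\textbf{2.B.} Each bounded set $D\subset[t_0,\theta]\times\mathbb R^n$ admits constants $\gamma_1,\gamma_2,\gamma_3>0$ with
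\[
\|f(t,x_1,u_1)-f(t,x_2,u_2)\|\le[\gamma_1+\gamma_2(\|u_1\|+\|u_2\|)]\,\|x_1-x_2\|+\gamma_3\|u_1-u_2\|
\]
whenever $(t,x_1),(t,x_2)\in D$ and $u_1,u_2\in\mathbb R^m$.

\vspace{2mm}

\textbf{2.C.} For some $c>0$ and all $(t,x,u)$, one has $\|f(t,x,u)\|\le c(\|x\|+1)(\|u\|+1)$.

\vspace{2mm}

Put $T=\theta-t_0$ and $l_*=\max\{T,1\}$. By H\"older's inequality, for $u(\cdot)\in U_{p,r}$ and $t_0\le t\le t'\le\theta$,
\begin{equation}\label{hol}
\int_t^{t'}\|u(s)\|\,ds\le r(t'-t)^{\frac{p-1}{p}}\le rl_* .
\end{equation}

A trajectory is an absolutely continuous function satisfying (\ref{sys}) almost everywhere for some $u(\cdot)\in U_{p,r}$. The set of trajectories is denoted by $X_{p,r}$; the fixed initial data are omitted from the notation.

Let $\Gamma=\{t_0,t_1,\dots,t_N=\theta\}$ be the uniform partition with step $\Delta=T/N$, and let $I_i=[t_i,t_{i+1})$. If $u(\cdot)\in U_{p,r}$ is constant on each $I_i$, its Euler broken line is given by
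\begin{equation}\label{eul}
z(t_0)=x_0,\qquad z(t)=z(t_i)+(t-t_i)f(t_i,z(t_i),u(t_i)),\quad t\in[t_i,t_{i+1}].
\end{equation}
Trajectories and broken lines both satisfy an equation of the form
\begin{equation}\label{int}
y(t)=x_0+\int_{t_0}^t f\big(\pi(s),y(\pi(s)),u(s)\big)\,ds ,
\end{equation}
where $\pi(s)=s$ for a trajectory and $\pi(s)=t_i$ on $I_i$ for a broken line. In both cases $\pi(s)\le s$, and $\pi$ maps each $I_i$ into itself. Denote
\[
\alpha_*=(\|x_0\|+1)e^{c(T+rl_*)}-1,\qquad \varphi(\Delta)=c(\alpha_*+1)\Big(\Delta+r\Delta^{\frac{p-1}{p}}\Big).
\]

\begin{proposition}\label{p1}
Each $u(\cdot)\in U_{p,r}$ has exactly one trajectory $x(\cdot)$, and $\|x(t)-x(t')\|\le\varphi(|t-t'|)$ for all $t,t'\in[t_0,\theta]$. All trajectories and Euler broken lines are bounded in norm by $\alpha_*$.
\end{proposition}

\begin{proof}
On any interval $[t_0,t]$ where a solution $y(\cdot)$ of (\ref{int}) exists, Condition 2.C shows that $\mu(t)=1+\max_{s\le t}\|y(s)\|$ satisfies
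\[
\mu(t)\le 1+\|x_0\|+c\int_{t_0}^t(1+\|u(s)\|)\mu(s)\,ds .
\]
Gronwall's inequality and (\ref{hol}) give $\mu(t)\le\alpha_*+1$.

The function $f(t,x,u(t))$ is measurable in $t$. On bounded sets its norm and its Lipschitz constant in $x$ are bounded by integrable functions of $t$. By Carath\'eodory's theorem \cite[Ch.~1, \S1]{fil}, such an equation has a unique solution, which can be continued as long as it stays bounded, hence up to $\theta$. Finally, integrating $\|\dot x(s)\|\le c(\alpha_*+1)(1+\|u(s)\|)$ and using (\ref{hol}) gives the bound on the increments.
\end{proof}

From now on $\gamma_1,\gamma_2,\gamma_3$ correspond to $D=[t_0,\theta]\times\{x:\|x\|\le\alpha_*\}$, and $c_0=\gamma_1T+2\gamma_2rl_*$. For $\Delta,\beta>0$ let
\begin{align*}
\omega(\Delta,\beta)=\max\big\{\|f(t,x,v)-f(t',x',v)\|:\ &(t,x),(t',x')\in D,\ \|v\|\le\beta,\\
&|t-t'|\le\Delta,\ \|x-x'\|\le\varphi(\Delta)\big\}.
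\end{align*}
For fixed $\beta$ this is nondecreasing in $\Delta$ and, by uniform continuity of $f$ on compact sets, tends to $0$ as $\Delta\to0^+$.

\begin{proposition}\label{p2}
Let $x(\cdot)\in X_{p,r}$, let $v(\cdot)\in U_{p,r}$ be constant on each $I_i$ with $\|v(s)\|\le\beta$, and let a measurable function $\tau(\cdot)$ map each $I_i$ into itself. Suppose that
\begin{equation}\label{res}
\Big\|x(t)-x_0-\int_{t_0}^t f\big(\tau(s),x(\tau(s)),v(s)\big)\,ds\Big\|\le\nu\quad\text{for all } t\in[t_0,\theta].
\end{equation}
If $y(\cdot)$ is the trajectory or the Euler broken line of $v(\cdot)$, then
\[
\|x(\cdot)-y(\cdot)\|_C\le e^{c_0}\big[\nu+T\omega(\Delta,\beta)\big].
\]
\end{proposition}

\begin{proof}
We have $|\tau(s)-\pi(s)|\le\Delta$. By Proposition \ref{p1}, replacing $\tau$ by $\pi$ in (\ref{res}) therefore changes the integrand by at most $\omega(\Delta,\beta)$. Subtract equation (\ref{int}) for $y(\cdot)$ and use Condition 2.B. For $d(t)=\max_{s\le t}\|x(s)-y(s)\|$ this gives
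\[
d(t)\le\nu+T\omega(\Delta,\beta)+\int_{t_0}^t\big(\gamma_1+2\gamma_2\|v(s)\|\big)d(s)\,ds .
\]
Gronwall's inequality and (\ref{hol}) finish the proof.
\end{proof}

The next proposition chooses the sampling instants. It requires no continuity of the sampled function.

\begin{proposition}\label{p3}
Let $g:[t_0,\theta]\to\mathbb R^k$ be measurable, with $\|g(s)\|\le M$ for all $s$. Then there are points $\tau_i\in I_i$ such that, with $\tau(s)=\tau_i$ on $I_i$,
\[
\Big\|\int_{t_0}^t\big[g(s)-g(\tau(s))\big]\,ds\Big\|\le 3M\sqrt{T\Delta}\quad\text{for all } t\in[t_0,\theta].
\]
\end{proposition}

\begin{proof}
Denote the integral by $\xi(t)$. Suppose that $\tau_0,\dots,\tau_{i-1}$ are chosen, so that $\xi(t_i)$ is known. Take a point $\tau_i\in I_i$ at which the scalar function $s\mapsto\langle\xi(t_i),g(s)\rangle$ is not less than its mean value over $I_i$. Then $\langle\xi(t_i),\xi(t_{i+1})-\xi(t_i)\rangle\le0$, and so
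\[
\|\xi(t_{i+1})\|^2\le\|\xi(t_i)\|^2+(2M\Delta)^2 .
\]
Hence $\|\xi(t_i)\|\le2M\Delta\sqrt N=2M\sqrt{T\Delta}$ for all $i$. Every $t$ lies within $\Delta/2$ of some $t_i$, and then $\|\xi(t)-\xi(t_i)\|\le M\Delta\le M\sqrt{T\Delta}$.
\end{proof}

\section{Approximation of the Set of Trajectories}

Let $\Lambda=\{0,\delta,2\delta,\dots,\beta\}$ be a uniform partition of $[0,\beta]$, and let $S_\sigma=\{b_1,\dots,b_a\}\subset S$ be a finite $\sigma$-net of the unit sphere $S$ of $\mathbb R^m$. As in \cite{hhg}, consider the finite set
\[
U_{p,r}^{\beta,\Delta,\delta,\sigma}=\Big\{v(\cdot):\ v(s)=\rho_ib_{l_i}\text{ on } I_i,\ \ \rho_i\in\Lambda,\ \ b_{l_i}\in S_\sigma,\ \ \Delta\sum_{i=0}^{N-1}\rho_i^p\le r^p\Big\}\subset U_{p,r}.
\]
The trajectories of these controls form a finite set $X_{p,r}^{\beta,\Delta,\delta,\sigma}\subset X_{p,r}$. Denote
\begin{gather*}
M(\beta)=c(\alpha_*+1)(\beta+1)+(\beta/r)^p,\qquad \eta(\Delta,\beta)=3M(\beta)\sqrt{T\Delta},\\
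E_0(\Delta,\beta)=e^{c_0}\big[(1+\gamma_3rl_*)\,\eta(\Delta,\beta)+T\omega(\Delta,\beta)\big],\\
E=\gamma_3e^{c_0}\Big(\frac{r^p}{\beta^{p-1}}+T\delta+T\beta\sigma\Big)+E_0(\Delta,\beta).
\end{gather*}
The second assertion of the following theorem is Theorem 3.1 of \cite{hhg}.

\begin{theorem}\label{t1}
Let Conditions 2.A--2.C hold.

{\rm (i)} If $\eta(\Delta,\beta)\le1$, then for each $x(\cdot)\in X_{p,r}$ there is $v(\cdot)\in U_{p,r}^{\beta,\Delta,\delta,\sigma}$ whose trajectory and Euler broken line both lie within $E$ of $x(\cdot)$ in the uniform norm. In particular,
\[
h_C\big(X_{p,r},X_{p,r}^{\beta,\Delta,\delta,\sigma}\big)\le E .
\]

{\rm (ii)} To each $\varepsilon>0$ correspond positive numbers $\beta_*(\varepsilon)$, $\Delta_*(\varepsilon)$, $\delta_*(\varepsilon)$, $\sigma_*(\varepsilon)$ such that
\begin{equation}\label{par}
\beta=\beta_*(\varepsilon),\qquad\Delta\le\Delta_*(\varepsilon),\qquad\delta\le\delta_*(\varepsilon),\qquad\sigma\le\sigma_*(\varepsilon)
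\end{equation}
imply $\eta(\Delta,\beta)\le1$ and
\[
h_C\big(X_{p,r},X_{p,r}^{\beta,\Delta,\delta,\sigma}\big)\le E\le\frac{\varepsilon}{2}.
\]
\end{theorem}

\begin{proof}
(i) Write $\eta=\eta(\Delta,\beta)$. Let $x(\cdot)$ be generated by $u(\cdot)\in U_{p,r}$, which we take to be defined at every point.

First we round the values of $u(\cdot)$, keeping a share of the resource in reserve. Let $\rho(s)$ be the largest point of $\Lambda$ not exceeding $(1-\eta)\|u(s)\|$. Let $b(s)$ be the first point of $S_\sigma$ within $\sigma$ of $u(s)/\|u(s)\|$, with $b(s)=b_1$ if $u(s)=0$. The function $w(s)=\rho(s)b(s)$ is measurable, and
\[
\|w(s)\|\le\beta,\qquad\|w(\cdot)\|_p\le(1-\eta)r,\qquad\|u(s)-w(s)\|\le\|u(s)\|-\rho(s)+\beta\sigma .
\]
If $\|u(s)\|\le\beta$, the difference $\|u(s)\|-\rho(s)$ is at most $\eta\|u(s)\|+\delta$. Otherwise it is at most $\|u(s)\|\le\|u(s)\|^p/\beta^{p-1}$. Integrating and using (\ref{hol}), we get
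\begin{equation}\label{round}
\int_{t_0}^\theta\|u(s)-w(s)\|\,ds\le\frac{r^p}{\beta^{p-1}}+T\delta+T\beta\sigma+\eta rl_* .
\end{equation}

Now we sample. Apply Proposition \ref{p3} to the function
\[
g(s)=\Big(f(s,x(s),w(s)),\ \frac{\|w(s)\|^p}{r^p}\Big)\in\mathbb R^{n+1},
\]
whose norm does not exceed $M(\beta)$, and put $v(s)=w(\tau(s))$. The last coordinate, at $t=\theta$, gives
\[
\frac{\Delta}{r^p}\sum_{i=0}^{N-1}\rho(\tau_i)^p\le\frac{\|w(\cdot)\|_p^p}{r^p}+\eta\le(1-\eta)^p+\eta\le1 .
\]
Thus $v(\cdot)\in U_{p,r}^{\beta,\Delta,\delta,\sigma}$. The first $n$ coordinates give, for all $t$,
\[
\Big\|\int_{t_0}^t\big[f(s,x(s),w(s))-f\big(\tau(s),x(\tau(s)),v(s)\big)\big]\,ds\Big\|\le\eta .
\]
By Condition 2.B, $\|\dot x(s)-f(s,x(s),w(s))\|\le\gamma_3\|u(s)-w(s)\|$ almost everywhere. So (\ref{res}) holds with
\[
\nu=\eta+\gamma_3\int_{t_0}^\theta\|u(s)-w(s)\|\,ds .
\]
By (\ref{round}) we have $e^{c_0}[\nu+T\omega(\Delta,\beta)]\le E$, and Proposition \ref{p2} shows that $v(\cdot)$ has the required property. The bound on the Hausdorff distance follows because $X_{p,r}^{\beta,\Delta,\delta,\sigma}\subset X_{p,r}$.

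(ii) Set
\begin{equation}\label{thr}
\beta_*(\varepsilon)=\Big(\frac{20\gamma_3r^pe^{c_0}}{\varepsilon}\Big)^{\frac1{p-1}},\qquad
\delta_*(\varepsilon)=\frac{\varepsilon}{10\gamma_3Te^{c_0}},\qquad
\sigma_*(\varepsilon)=\frac{\delta_*(\varepsilon)}{\beta_*(\varepsilon)} .
\end{equation}
The quantities $\eta(\Delta,\beta_*(\varepsilon))$ and $E_0(\Delta,\beta_*(\varepsilon))$ do not involve $\delta$ or $\sigma$, and they decrease to $0$ as $\Delta\to0^+$. Choose $\Delta_*(\varepsilon)>0$ at which the first is at most $1$ and the second is at most $\varepsilon/10$. Then (\ref{par}) gives $E\le\frac{\varepsilon}{20}+\frac{3\varepsilon}{10}<\frac{\varepsilon}{2}$.
\end{proof}

Let $X_{p,r}(t)$ and $X_{p,r}^{\beta,\Delta,\delta,\sigma}(t)$ be the sets of values at time $t$ of the corresponding trajectories. The first of them is the attainable set. Evaluation at $t$ does not increase distances, which gives the following corollary.

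\begin{corollary}
If (\ref{par}) holds, then $h_n\big(X_{p,r}(t),X_{p,r}^{\beta,\Delta,\delta,\sigma}(t)\big)\le\varepsilon/2$ for all $t\in[t_0,\theta]$.
\end{corollary}

\begin{remark}
The formulas (\ref{thr}) agree with those of \cite{hhg}. The bound on the time step is different. In \cite{hhg} it depends on a Lipschitz constant which is only shown to exist, while here it is determined by the constants of the system and the modulus $\omega$.
\end{remark}

\section{Euler Broken Lines and Approximation of the Integral Funnel}

Let $Z_{p,r}^{\beta,\Delta,\delta,\sigma}$ be the finite set of the broken lines (\ref{eul}) of all controls from $U_{p,r}^{\beta,\Delta,\delta,\sigma}$. The two theorems below give the conclusions of Theorems 4.1 and 4.2 of \cite{hhg}, with the bounds on the time step chosen as indicated. In the first of them, $\varepsilon/2$ replaces the bound $3\varepsilon/5$ of \cite{hhg}.

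\begin{theorem}\label{t2}
Let Conditions 2.A--2.C hold and let $\eta(\Delta,\beta)\le1$. Then
\[
h_C\big(X_{p,r},Z_{p,r}^{\beta,\Delta,\delta,\sigma}\big)\le E .
\]
In particular, this distance is at most $\varepsilon/2$ if (\ref{par}) holds.
\end{theorem}

\begin{proof}
By Theorem \ref{t1}, every trajectory is within $E$ of a broken line from $Z_{p,r}^{\beta,\Delta,\delta,\sigma}$. Conversely, let $z(\cdot)$ be the broken line of $v(\cdot)\in U_{p,r}^{\beta,\Delta,\delta,\sigma}$, and let $x(\cdot)$ be the trajectory of the same control. Then (\ref{res}) holds with $\tau(s)=s$ and $\nu=0$, and Proposition \ref{p2} gives $\|x(\cdot)-z(\cdot)\|_C\le e^{c_0}T\omega(\Delta,\beta)\le E$.
\end{proof}

The integral funnel and its finite approximation are
\begin{gather*}
F_{p,r}=\{(t,x(t)):\ t\in[t_0,\theta],\ x(\cdot)\in X_{p,r}\},\\
\Phi_{p,r}^{\beta,\Delta,\delta,\sigma}=\{(t_i,z(t_i)):\ t_i\in\Gamma,\ z(\cdot)\in Z_{p,r}^{\beta,\Delta,\delta,\sigma}\}.
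\end{gather*}
Choose $\Delta_0(\varepsilon)\in(0,\Delta_*(\varepsilon)]$ with $\Delta_0(\varepsilon)+\varphi(\Delta_0(\varepsilon))\le\varepsilon/2$.

\begin{theorem}\label{t3}
Let Conditions 2.A--2.C hold and let $\eta(\Delta,\beta)\le1$. Then
\[
h_{n+1}\big(F_{p,r},\Phi_{p,r}^{\beta,\Delta,\delta,\sigma}\big)\le E+\Delta+\varphi(\Delta).
\]
In particular, this distance is at most $\varepsilon$ if (\ref{par}) holds and $\Delta\le\Delta_0(\varepsilon)$.
\end{theorem}

\begin{proof}
Let $F'$ consist of the points $(t,x)\in F_{p,r}$ with $t\in\Gamma$. Proposition \ref{p1} gives $h_{n+1}(F_{p,r},F')\le\Delta+\varphi(\Delta)$, and Theorem \ref{t2} gives $h_{n+1}(F',\Phi_{p,r}^{\beta,\Delta,\delta,\sigma})\le E$. The triangle inequality finishes the proof.
\end{proof}

\begin{remark}
In \cite{hhg} the slope of the broken line is printed with $x(t_i)$ in place of $z(t_i)$; it is read here as the usual scheme (\ref{eul}). If $x(\cdot)$ is instead taken to be the trajectory of the same control, the resulting line lies within $T\omega(\Delta,\beta)$ of $x(\cdot)$, by the definition of $\omega$. Under (\ref{par}) we have $E+T\omega(\Delta,\beta)\le9\varepsilon/20$, so the bounds $\varepsilon/2$ and $\varepsilon$ of Theorems \ref{t2} and \ref{t3} hold for that reading too.
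\end{remark}

\section*{Conclusion}

Under Conditions 2.A--2.C, one rounding and one sampling turn an admissible control into a member of the finite set of controls used in \cite{hhg}. This proves the approximation of the set of trajectories, the attainable sets and the integral funnel without intermediate classes of controls. It also bounds the error for systems which are not affine in the control. The estimate is not claimed to be sharp.

\begin{thebibliography}{9}

\bibitem{bla} D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6 (1956), 1--8.

\bibitem{fil} A.F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, Dordrecht, 1988.

\bibitem{gra} G. Grammel, Towards fully discretized differential inclusions, Set-Valued Anal. 11 (2003), 1--8.

\bibitem{gus} Kh.G. Guseinov, Approximation of the attainable sets of the nonlinear control systems with integral constraint on controls, Nonlinear Anal. 71 (2009), 622--645.

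\bibitem{hhg26} A. Huseyin, N. Huseyin, Kh.G. Guseinov, Approximations of the set of trajectories, attainable sets, and integral funnel of a control system with integral and geometric constraints on the control functions, Electron. J. Differential Equations 2026 (2026), No. 27, 1--22.

\bibitem{hhg} N. Huseyin, A. Huseyin, Kh.G. Guseinov, Approximations of the set of trajectories and integral funnel of the nonlinear control systems with limited control resources, arXiv:2202.10561 (2022).

\bibitem{ks} N.N. Krasovskii, A.I. Subbotin, Game-Theoretical Control Problems, Springer, New York, 1988.

\bibitem{san} M. Sandberg, The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one, arXiv:0901.4811 (2009).

\end{thebibliography}

\end{document}
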